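# Equilibria for Games with Lexicographic Machine-Size Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study concurrent games in which each agent chooses a deterministic finite-state machine and has lexicographic preferences: first an LTL goal, then a mean payoff, and last the number of states of its own machine. For two-agent repeated games without goals this is the model of Abreu and Rubinstein, who showed that the last criterion destroys the folk theorem. We recover the folk theorem, under a non-degeneracy condition, for three or more agents with at least two actions each. Every rational convex combination of stage payoffs that strictly exceeds, in all coordinates, both the pure minmax vector and some feasible vector is an equilibrium payoff. On general arenas, we prove that the existence of an equilibrium is undecidable. This holds for two agents with perfect information, with LTL goals alone or with mean-payoff weights in $\{0,1\}$ alone.

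## 1 Introduction

Rational verification asks which behaviours of a multi-agent system can arise when the agents' strategies form an equilibrium. Gutierrez, Murano, Perelli, Rubin, Steeples and Wooldridge [11] studied this question for agents that want to complete a task as cheaply as possible. Each agent first tries to satisfy a formula of Linear Temporal Logic (LTL), and then optimises a mean payoff. Equilibrium strategies are finite-state machines, so that they can be implemented. Their main theorem is that the existence of a strict $\epsilon$ Nash equilibrium of this kind is 2ExpTime-complete.

In that model the machine itself is free, and the algorithm depends on this. An equilibrium consists of a path together with punishment routines that are never executed. An agent that cared at all about the size of its implementation would delete those routines. It is therefore natural to add machine size as a final tie-breaker and ask which equilibria remain.

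This question is the one for which Rubinstein [19] and Abreu and Rubinstein [1] introduced machine games. For two agents in a repeated game the effect is drastic. The folk theorem says that every feasible, individually rational payoff arises in equilibrium. With the tie-breaker, the two machines must have equally many states, and the agents' actions must correspond one-to-one along the play. In the Prisoner's Dilemma, a two-dimensional set of equilibrium payoffs shrinks to a subset of two line segments. The argument is specific to two agents and to repeated games. We know of no folk theorem for this model with more agents, and of no decidability result for it on arenas.

**Contributions.** We address both questions.

First, we prove a folk theorem for repeated games with $n\ge3$ agents, each having at least two actions (Theorem 1). Take any cycle of decisions whose average payoff strictly exceeds, in every coordinate, both the pure minmax vector and some feasible vector. Then some equilibrium plays this cycle forever after a finite prefix. It follows that equilibrium payoffs are dense in the feasible, individually rational set, provided that some feasible vector is strictly individually rational and no group of agents plays a weighted constant-sum game (Corollary 1). The machines and the solution concept are those of [1]. We add no randomisation, communication channel or perfection requirement.

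Second, we prove that on general arenas the existence of an equilibrium is undecidable for every fixed number $n\geq 2$ of agents (Theorem 2). Either LTL goals or mean payoffs suffice. Thus a tie-breaker of the lowest priority turns a decidable verification problem into an undecidable one.

The paper is organised as follows:

- Section 2 defines the games and the solution concept.
- Section 3 proves the folk theorem.
- Section 4 proves undecidability.
- Sections 5 and 6 cover earlier work and the questions that remain.

## 2 Game Structures

We use the games of [11], except that agents may have different action sets.

**Arenas and Lexicographic Games.** An *arena* has agents $\mathrm{Ag}=\{1,\dots,n\}$, finite action sets $\mathrm{Act}_j$, a finite set $\mathrm{St}$ of states with an initial state, and a transition function $\mathrm{St}\times\mathrm{Dec}\to\mathrm{St}$. Here $\mathrm{Dec}=\prod_j\mathrm{Act}_j$ is the set of *decisions*, and $\delta_j$ is the action of agent $j$ in the decision $\delta$. A *play* $\pi\in\mathrm{Dec}^\omega$ determines a sequence of states.

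A $\mathsf{Lex}(\mathsf{LTL},\mathsf{mp})$ *game* labels the states with atomic propositions, and gives each agent $j$ an LTL goal and an integer weight on each state. The payoff of $j$ is
$$\mathsf{pay}_j(\pi)=(\mathsf{sat}_j(\pi),\mathsf{mp}_j(\pi)).$$
The first component is the truth value of the goal. The second is the lower limit of the average weight. Payoffs are ordered lexicographically by $\prec$.

**Machines.** A *machine* for agent $j$ is a tuple $M=\langle Q,q^0,\mathrm{out},\Delta\rangle$, where $Q$ is finite, $q^0\in Q$, $\mathrm{out}:Q\to\mathrm{Act}_j$ and $\Delta:Q\times\mathrm{Dec}\to Q$. In state $q$ it plays $\mathrm{out}(q)$, reads the resulting decision $\delta$, and moves to $\Delta(q,\delta)$. Its *size* is $|M|=|Q|$. As in [11], machines read decisions and not arena states.

A profile $\vec M$ of machines determines an ultimately periodic play $\pi_{\vec M}$. Any sequence of actions $ww'^{\,\omega}$ can be played by a *blind* machine, which ignores its input and has $|w|+|w'|$ states.

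**Machine Equilibria.** A profile $\vec M$ is a *machine equilibrium* (ME) if, for every agent $j$ and every machine $M'$ for $j$, the play $\pi'$ of $(\vec M_{-j},M')$ satisfies one of the following:

- $\mathsf{pay}_j(\pi')\prec\mathsf{pay}_j(\pi_{\vec M})$; or
- $\mathsf{pay}_j(\pi')=\mathsf{pay}_j(\pi_{\vec M})$ and $|M'|\ge|M_j|$.

**Repeated Games.** A *repeated game* is given by stage payoffs $u:\mathrm{Dec}\to\mathbb R^n$. It is the special case in which the arena records only the last decision, the weights are the stage payoffs (here allowed to be real), and all goals are $\mathsf{true}$. The *feasible set* $F$ is the convex hull of $u(\mathrm{Dec})$. The *pure minmax value* of $j$ is
$$v_j=\min_{\delta_{-j}}\max_{\delta_j}u_j(\delta).$$
A vector $x$ is *individually rational* if $x_j\ge v_j$ for all $j$, and *strictly* so if all these inequalities are strict.

**Decision Problems.**

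- *ME-emptiness.*
  *Given:* a game $G$.
  *Question:* does $G$ have a machine equilibrium?
- *ME-existence.*
  *Given:* a game $G$ and an LTL formula $\Phi$.
  *Question:* does the play of some machine equilibrium satisfy $\Phi$?

All our lower bounds on machine size use the following standard observation (cf. [1]).

**Lemma 1.** *Fix an agent $j$, a map $f:\mathrm{Act}_j\to\mathrm{Dec}$, and a play in which $j$ uses a machine $M$. Call a round silent if its decision $\delta$ equals $f(\delta_j)$. Suppose that $M$ is in the same state in rounds $t$ and $t'$, and that rounds $t+r$ and $t'+r$ are silent for all $0\le r<m$. Then $j$ plays the same action in rounds $t+r$ and $t'+r$ for all $0\le r\le m$.*

*Proof.* Equal states give equal actions. In silent rounds these give equal decisions, and hence equal next states. ∎

**Example 1.** Each agent either helps ($1$) or does not ($0$), and $u_j(\delta)=2\sum_{k\ne j}\delta_k-\delta_j$. For $n=2$ this is a Prisoner's Dilemma. By [1], no machine equilibrium has one agent helping always and the other helping in every second round. For $n=3$, the cycle $(1,1,1)(1,1,0)$ has average payoff $(2,2,7/2)$. The minmax vector $(0,0,0)$ is feasible, so by Theorem 1 below some machine equilibrium ends in this cycle.

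## 3 A Folk Theorem for Three or More Agents

**Theorem 1.** *Consider a repeated game with $n\ge3$ agents, each with at least two actions. Let $X$ be a non-empty finite word of decisions with average payoff vector $x$, and suppose that*

1. *$x_j>v_j$ for every $j$, and*
2. *some $y\in F$ has $y_j<x_j$ for every $j$.*

*Then there are constants $\eta,C>0$ and a machine profile $\vec M$, whose play $\pi$ is a finite word followed by $X^\omega$, such that the following hold for every agent $i$.*

*(a) Suppose that $i$ alone switches to another strategy, finite-state or not, and that the play first departs from $\pi$ in some round. Then for every $T$, the total payoff of $i$ in the $T$ rounds starting with that round is at most $T(x_i-\eta)+C$.*

*(b) Every machine for $i$ that produces $\pi$ against $\vec M_{-i}$ has at least $|M_i|$ states.*

*In particular, $\vec M$ is a machine equilibrium with mean-payoff vector $x$.*

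The difficulty is that every state must be needed on the equilibrium path, including the states used for punishment. The proof has four steps.

**A common sanction.** In Section 3.1 we build a routine that keeps any single deviator $i$ below $x_i$, wherever in the routine the others start.

**Repairing false beliefs.** Each agent will run through its states in an opening phase, while the others merely echo its actions. This creates a danger. A deviator can supply the input that makes this agent believe that the state it is showing is in real use. In Section 3.2 we let a third agent repair the false belief. If the misled agent believes that the sanction is running, the third agent joins in. Otherwise the third agent deliberately contradicts the belief, which sets off the sanction.

**The path.** In Section 3.3 we arrange the opening phase so that no two states of an agent can be merged.

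**The machines.** In Section 3.4 we define machines whose states are positions of the opening phase.

Section 3.5 combines these steps. We first fix some notation.

Name two actions of each agent $0$ and $1$, in such a way that the first decision of $X$ is $(1,0,\dots,0)$. Any further actions are *extra*, and an agent that has one is *rich*. Write $\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. Let $e_j$ be the decision in which $j$ plays $1$ and all others play $0$. Thus $X$ starts with $e_1$.

Put $\mathrm{echo}_j(1)=\mathbf 1$. For $b\ne1$, let $\mathrm{echo}_j(b)$ be the decision in which $j$ plays $b$ and all others play $0$. These decisions are the *$j$-echoes*. We use three immediate facts:

- $\mathbf 0$ and $\mathbf 1$ are $j$-echoes for every $j$;
- $e_1$ is not a $j$-echo for any $j$;
- distinct $j$-echoes differ in coordinate $j$.

The agents will follow a common *plan*. This is a finite set of *nodes*, with an expected decision $o(g)$ for each node $g$ and a partial transition function $\tau(g,\delta)$. We write $o_j(g)$ for the action of $j$ in $o(g)$. There are three kinds of node: sanction nodes, positions and twins.

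### 3.1 A Sanction against Every Agent

The inequalities in hypothesis 2 are strict, so we may assume that $y$ is the average payoff of a finite word $Y$. Write $Y^\omega=Y_1Y_2\cdots$. For each $i$, fix a decision $m^i$ in which the other agents hold $i$ to at most $v_i$.

The sanction runs in blocks of $n+L$ rounds, where $L\ge 1$ is chosen below. The *sanction nodes* are the pairs $(r,\bot)$ for $1\le r\le n+L$, and the pairs $(r,i)$ for $n<r\le n+L$ and $i\in\mathrm{Ag}$. The first node of a block is $g_*=(1,\bot)$. The expected decisions are
$$o(r,\bot)=e_r\quad(r\le n),\qquad o(n+r,\bot)=Y_r,\qquad o(n+r,i)=m^i.$$

The transition $\tau((r,\theta),\delta)$ is defined exactly when $\delta$ differs from $o(r,\theta)$ in at most one coordinate. It leads:

- to $g_*$, if $r=n+L$;
- to $(r+1,i)$, if $n<r<n+L$, $\theta=\bot$, and $\delta$ differs from $o(r,\theta)$ in coordinate $i$;
- to $(r+1,\theta)$ otherwise.

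**Proposition 1.** *There are $L$ and $\eta,C_1>0$ with the following property. If all agents other than $i$ follow the plan from a common sanction node, then for every $T$ agent $i$ earns at most $T(x_i-\eta)+C_1$ in the next $T$ rounds, whatever it does.*

*Proof.* Only $i$ can depart from the expected decision, so all transitions taken are defined. Let $w_i=\max(y_i,v_i)$, and choose $\eta>0$ with $w_i\le x_i-2\eta$ for all $i$.

A block that starts at $g_*$ consists of $n$ opening rounds, then a prefix of $Y^\omega$, then possibly one deviation followed by rounds worth at most $v_i$ each. Its total is therefore at most $(n+L)w_i+C_0$, where $C_0$ does not depend on $L$ or $i$. Choose $L$ with $C_0\le\eta(n+L)$. Every complete block then has average at most $x_i-\eta$. Any stretch of rounds contains at most two incomplete blocks, and these are absorbed in $C_1$. ∎

### 3.2 Positions, Twins and Trails

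The play $\pi$ will be described by a lasso of *positions*. Each position $t$ has a successor $t^+$, and $\tau(t,o(t))=t^+$.

A position is either *blank*, or it *shows* a previously constructed node $g$ *for* an agent $j$. In the second case $j$ is its *owner*, and
$$o(t)=\mathrm{echo}_j(o_j(g)).$$

Each position $t$ comes with two *twins* $t^0$ and $t^1$, where $o(t^0)=\mathbf 0$ and $o(t^1)=\mathbf 1$. Twins are used to contradict an agent that wrongly believes the play to be at $t$.

For distinct agents $i,j$ and a node $g$, define the *repair node* $\rho_{ij}(g)$ as follows.

- If $g$ is a sanction node, then $\rho_{ij}(g)=g$.
- If $g\in\{t,t^0,t^1\}$, fix an agent $k\notin\{i,j\}$ and some $c\in\{0,1\}$ with $c\ne o_k(t)$. Then $\rho_{ij}(g)=t^c$.

The agent $k$ exists because $n\ge3$.

It remains to define the other transitions of positions and twins. Put $\tau(t^0,o(t))=\tau(t^1,o(t))=g_*$. For $\delta\ne o(t)$, put
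$$
\tau(t,\delta)=\tau(t^0,\delta)=\tau(t^1,\delta)=
\begin{cases}
\rho_{ij}(\tau(g,\delta))&\text{in case }(\ast),\\
g_*&\text{otherwise.}
\end{cases}
\tag{1}
$$
Case $(\ast)$ is the case in which $t$ shows $g$ for $j$, the decision $\delta$ differs from $o(t)$ in exactly one coordinate $i$, we have $i\ne j$, and $\tau(g,\delta)$ is defined. Note that (1) always yields a sanction node or a twin.

The *$j$-trail* of a node $g$ is the sequence $g_0,g_1,\dots$ given by
$$g_0=g,\qquad g_{r+1}=\tau\big(g_r,\mathrm{echo}_j(o_j(g_r))\big),$$
continued for as long as it is defined. Its *word* is $o_j(g_0)o_j(g_1)\cdots$. The trail describes what $j$ would do from $g$ if the others kept echoing it.

**Lemma 2.** *Let $j$ be an agent.*

1. *The $j$-trail of a sanction node is finite. The $j$-trail of $g_*$ has word $0^{j-1}1$.*
2. *On a $j$-trail, a twin is followed by $g_*$.*
3. *Let $t$ be a position that is blank or has $o_j(t)\in\{0,1\}$. On a $j$-trail, $t$ is followed by $t^+$ if $o(t)$ is a $j$-echo, and by $g_*$ otherwise.*

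*Proof.* A trail of sanction nodes moves cyclically through the rounds of a block. It cannot pass $(j,\bot)$, because $\mathbf 1$ differs from $e_j$ in $n-1\ge2$ coordinates. It does pass $(r,\bot)$ for $r<j$, because $\mathbf 0$ differs from $e_r$ in one coordinate. This proves part 1.

For parts 2 and 3, it suffices to check that $(\ast)$ fails whenever $t$ is blank or $\delta\in\{\mathbf 0,\mathbf 1\}$. For blank $t$ this is clear. If $t$ has owner $k$ and $\delta\in\{\mathbf 0,\mathbf 1\}$ differs from $o(t)$, then $\delta$ and $o(t)$ are distinct $k$-echoes. They therefore differ in the owner's coordinate, so $(\ast)$ fails. ∎

### 3.3 Building the Equilibrium Path

We build the lasso backwards in four stages. Twins are added together with their positions. To *show a trail for $j$* means to insert consecutive positions that show all its nodes for $j$, in order. If every agent has exactly two actions, Stage 2 is empty.

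**Stage 1.** Create a cycle of blank positions whose expected decisions spell $X$. These positions, their twins and the sanction nodes are the *core nodes*. Transitions from core nodes lead to core nodes. The cycle contains $e_1$, so by Lemma 2 every trail of a core node is finite.

**Stage 2.** For each rich agent $j$, fix an extra action $b_j$. The *private display* $D_j$ is the following sequence of positions:

- a blank position expecting $\mathrm{echo}_j(b_j)$;
- the $j$-trails of all core nodes, shown for $j$ one after another;
- a blank position expecting $\mathrm{echo}_j(b_j)$.

For each rich $j$ in turn, prepend to the lasso the segment
$$e_1\cdot D_j\cdot\mathbf 0^{|D_j|},$$
where a decision stands for a blank position expecting it.

**Stage 3.** Let $K$ be the number of nodes constructed so far. Prepend the blank positions $\mathbf 0^K\,\mathbf 1$.

The nodes of Stages 1–3 are the *inner nodes*. If $j$ is not rich, let $I_j$ be the set of all inner nodes. If $j$ is rich, let $I_j$ be the set of inner nodes that are neither core nodes nor positions of $D_j$.

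**Proposition 2.** *For $g\in I_j$, the $j$-trail of $g$ is finite. Its word uses only $0$ and $1$ and does not contain $0^{K+1}$. If $j$ is rich, the trail contains no position of $D_j$.*

*Proof.* We first prove everything except the claim about $0^{K+1}$. For twins this follows from Lemma 2. The same is true for sanction nodes, which lie in $I_j$ only when $j$ is not rich.

Every position $t\in I_j$ has $o_j(t)\in\{0,1\}$. By Lemma 2, its trail follows the lasso until it meets a decision that is not a $j$-echo, and then continues as the trail of $g_*$. In particular it cannot follow the lasso past a position expecting $e_1$. Such a position begins the cycle and precedes each private display. So the trail is finite. If $j$ is rich, it never enters $D_j$, and it meets the cycle at most in its first position. Hence its word uses only $0$ and $1$.

A finite trail has no repeated node, and transitions never lead to a later stage. So a trail starting in Stage 1 or 2 has length at most $K$. A trail starting at a position of Stage 3 has word $0^r1$ with $r\le K$, followed by the word of a trail of the previous kind. A trail starting at a twin has word $c\,0^{j-1}1$, and $j\le n\le K$. None of these words contains $0^{K+1}$. ∎

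**Stage 4.** Prepend the *common display* $D_0$, defined as follows. For every agent $j$ and every $g\in I_j$, it has a blank position $\mathbf 1$ followed by the $j$-trail of $g$, shown for $j$. It ends with the two blank positions $\mathbf 1\,\mathbf 0$.

By Proposition 2, every position of $D_0$ expects $\mathbf 0$ or $\mathbf 1$. The completed lasso is
$$
D_0\cdot\mathbf 0^K\,\mathbf 1\cdot\prod_{j\text{ rich}}\big(e_1\cdot D_j\cdot\mathbf 0^{|D_j|}\big)\cdot X^\omega ,
$$
and $\pi$ is its sequence of expected decisions.

### 3.4 Building the Machines

The state set $Q_j$ of $M_j$ consists of the positions of $D_0$, together with those of $D_j$ if $j$ is rich. The initial state is the first position of $D_0$, and $\mathrm{out}(q)=o_j(q)$. For every $q\in Q_j$, the decision $o(q)$ is a $j$-echo.

The *meaning* $\mu_j(q)$ of a state $q$ is $g$ if $q$ shows $g$ for $j$, and is $q$ itself otherwise. In both cases $\mathrm{out}(q)=o_j(\mu_j(q))$.

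We next define *entry states*.

- If $g\in I_j$, or if $j$ is rich and $g$ is a core node, then the construction shows the $j$-trail of $g$ for $j$. Let $\mathrm{ent}_j(g)$ be the first position of that showing.
- If $g$ is the first position of $D_j$, let $\mathrm{ent}_j(g)=g$.

Thus $\mathrm{ent}_j$ is defined on all inner nodes except the positions of $D_j$ after the first, and $\mu_j(\mathrm{ent}_j(g))=g$.

In state $q$, only decisions with $\delta_j=\mathrm{out}(q)$ can occur. For these, define
$$
\Delta_j(q,\delta)=
\begin{cases}
q^+&\text{if }\delta=o(q)\text{ and }q\text{ is not last in its display},\\
\mathrm{ent}_j(q^+)&\text{if }\delta=o(q)\text{ and }q\text{ is last in its display},\\
\mathrm{ent}_j(\tau(\mu_j(q),\delta))&\text{if }\delta\ne o(q)\text{ and }\tau(\mu_j(q),\delta)\text{ is defined},\\
\mathrm{ent}_j(g_*)&\text{otherwise.}
\end{cases}
$$
The remaining transitions are arbitrary.

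We check that the entry states used here exist. In the second line, $q^+$ is a blank position outside the displays. In the third line there are two cases.

- If $\mu_j(q)=q$, then the target is given by (1). Only inner nodes are shown, so the target is a sanction node or an inner twin.
- If $q$ shows $g$ for $j$, then $g$ is an inner node and is not a position of $D_j$, by Proposition 2 or because it is a core node. The target is inner. It is not a later position of $D_j$, since a position is reached only from a predecessor on the lasso.

**Lemma 3.** *Let $q\in Q_j$ have meaning $g$. Suppose that $\delta_j=o_j(g)$ and that $\tau(g,\delta)$ is defined. Then $\Delta_j(q,\delta)$ has meaning $\tau(g,\delta)$, except possibly when both $g=q$ and $\delta=o(q)$.*

*Proof.* If $\delta\ne o(q)$, this is the third line of the definition. Otherwise, outside the exceptional case, $q$ shows $g$ for $j$ and $\delta=\mathrm{echo}_j(o_j(g))$. Then $\tau(g,\delta)$ is the next node of the trail being shown, so $q^+$ shows it for $j$. ∎

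**Proposition 3.** *The play of $\vec M$ is $\pi$. When this play is at position $t$, the machine $M_j$ is in state $t$ if $t\in Q_j$, and in a state with meaning $t$ otherwise.*

*Proof.* We use induction along the play. The claim holds initially. If it holds at $t$, then every $j$ plays $o_j(t)$, so the decision is $o(t)$.

If $t\in Q_j$, the claim at $t^+$ follows from the first two lines of the definition of $\Delta_j$.

If $t\notin Q_j$, then by Lemma 3 the next state has meaning $t^+$. This suffices unless $t^+\in Q_j$. In that case $t^+$ is the first position of $D_j$ and $o(t)=e_1$. Since $e_1$ is not a $j$-echo, the third line applies and gives $\mathrm{ent}_j(t^+)=t^+$. ∎

So at position $t$, every agent other than the owner of $t$ is in a state with meaning $t$.

### 3.5 Combining the Steps

*Proof of Theorem 1(a).* Suppose that $i$ first deviates at position $t$. The resulting decision $\delta$ differs from $o(t)$ exactly in coordinate $i$. Call the other agents *loyal*, and say that they *agree on* a node if all their states have that node as their meaning. We show that after at most three rounds they agree on a sanction node.

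Suppose first that $t$ is blank or is owned by $i$. All loyal states have meaning $t$, and $\tau(t,\delta)=g_*$. By Lemma 3 the loyal agents next agree on $g_*$.

Suppose now that $t$ shows $g$ for a loyal agent $j$. If $\tau(g,\delta)$ is undefined, they again agree on $g_*$. For $j$ this is the last line of the definition of $\Delta_j$, and for the others it follows from (1) and Lemma 3.

Otherwise let $g'=\tau(g,\delta)$. The next state of $j$ has meaning $g'$, and the next states of the other loyal agents have meaning $\rho_{ij}(g')$. If $g'$ is a sanction node, they agree on it.

In the remaining case, $g'$ is an inner position $p$ or one of its twins, and $\rho_{ij}(g')=p^c$. By the choice of $c$, some loyal agent $k\ne j$ plays $c\ne o_k(p)$ in the next round. So the next decision $\delta'$ differs from $o(p)$, whatever $i$ does. By (1), the nodes $p$, $p^0$ and $p^1$ have the same successor on $\delta'$. The exception in Lemma 3 does not arise, because $\delta'\neq o(p)$. Hence all loyal agents, including $j$, now agree on $\tau(p,\delta')$.

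Inner positions show only core nodes. So by (1), $\tau(p,\delta')$ is a sanction node or a twin of a position on the cycle. From such a twin, every decision leads to $g_*$. This proves the three-round claim.

From then on, Lemma 3 shows that the loyal agents follow the sanction together. Proposition 1 gives (a), with the first three rounds absorbed in $C$. ∎

*Proof of Theorem 1(b).* For $q\in Q_i$, let $\mathrm{sig}(q)$ be the sequence of $i$'s actions in $\pi$ from position $q$ to the end of the block of $\mathbf 0$'s that follows the display containing $q$. All these rounds are $i$-echoes.

Let $M'$ be a machine for $i$ that produces $\pi$. Apply Lemma 1 with $f=\mathrm{echo}_i$. If $M'$ is in the same state at two distinct positions of $Q_i$, then one of their signatures is a prefix of the other. We show that this is impossible.

- *Both positions lie in $D_0$.* The signatures have different lengths. By Proposition 2 and the separating $\mathbf 1$'s, each contains $0^{K+1}$ exactly once, as a suffix. So the shorter is not a prefix of the longer.
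- *Both positions lie in $D_i$.* The same argument applies to the word $b_i0^{|D_i|}$. An earlier occurrence of this word would place a $0$ at the last position of $D_i$, where $i$ plays $b_i$.
- *One position lies in each display.* The signature from $D_i$ contains $b_i$, and the one from $D_0$ does not. The signature from $D_0$ has length greater than $K$, and the one from $D_i$ has length at most $2|D_i|\le K$. So neither is a prefix of the other.

Hence $|M'|\ge|Q_i|=|M_i|$.

By (a), a deviation that changes the play lowers the deviator's mean payoff. By (b), a deviation that keeps the play saves no states. So $\vec M$ is a machine equilibrium. ∎

**Corollary 1 (Folk theorem).** *Consider a repeated game with $n\ge3$ agents, each with at least two actions. Suppose that some feasible vector is strictly individually rational, and that there is no non-zero $\lambda\in\mathbb R_{\ge0}^n$ for which $\lambda\cdot u$ is constant. Then the closure of the set of machine-equilibrium payoffs is*
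$$V=\{x\in F: x_j\ge v_j\text{ for all }j\}.$$
*Both suppositions hold whenever $V$ has non-empty interior.*

*Proof.* Equilibrium plays are ultimately periodic, so their payoffs are feasible. Agent $j$ can secure $v_j$ with a machine that simulates the other machines and plays a best reply in every round. So all equilibrium payoffs lie in the closed set $V$.

By Gordan's theorem, a linear subspace of $\mathbb R^n$ either contains a strictly positive vector or is orthogonal to a non-zero non-negative vector. The second alternative is excluded for the space spanned by $F-F$. So every point in the relative interior of $F$ satisfies hypothesis 2 of Theorem 1.

Averages of finite words that contain every decision lie in this relative interior and are dense in $F$. The strictly individually rational points of $F$ form a non-empty relatively open set, which is dense in $V$ by convexity. So Theorem 1 applies to a dense subset of $V$. ∎

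The conclusion can fail without the two suppositions. Add to the Prisoner's Dilemma a third agent whose payoff is constant and whose actions affect nobody. In equilibrium this agent uses one state, so the restrictions of [1] persist.

The equilibria of Theorem 1 also survive several changes to the preferences.

**Corollary 2.** *Under the hypotheses of Theorem 1, $\vec M$ remains an equilibrium in each of the following settings:*

1. *the agents also have LTL goals, each true on every play that ends in $X^\omega$;*
2. *agent $i$ maximises $\mathsf{mp}_i-c\,|M_i|$, for any sufficiently small $c>0$;*
3. *mean payoffs are replaced by normalised discounted sums, for any discount factor $\beta<1$ sufficiently close to $1$.*

*In the third setting the payoff vector tends to $x$ as $\beta\to1$.*

*Proof.* In setting 1, all goals already hold on $\pi$. In setting 2, changing the play costs at least $\eta$ and saves less than $c|M_i|$.

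For setting 3, enlarge $C$ so that any $T$ consecutive rounds of $\pi$ give $i$ at least $Tx_i-C$. By (a), the total gain $S_T$ in the first $T$ rounds of a deviation is at most $2C-\eta T$. Up to a positive factor, the discounted gain is
$$(1-\beta)\sum_{T\ge1}\beta^{T-1}S_T\ \le\ 2C-\frac{\eta}{1-\beta}.$$
This is negative for $\beta$ close to $1$. The payoffs converge to $x$ because $\pi$ ends in $X^\omega$.

In all three settings, (b) handles the deviations that keep the play. ∎

## 4 ME-Emptiness and ME-Existence are Undecidable

In Section 3 we could choose the opening phase freely. An arena can prescribe it. The arena can then use the tie-breaker to force a machine's transitions to satisfy equations.

**Theorem 2.** *For every fixed $n\ge2$, ME-emptiness and ME-existence are undecidable for $n$-agent $\mathsf{Lex}(\mathsf{LTL},\mathsf{mp})$ games. This holds when the agents share one action set, and under either of the following restrictions:*

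1. *all weights are $0$;*
2. *all goals are $\mathsf{true}$ and all weights lie in $\{0,1\}$.*

ME-emptiness is the case $\Phi=\mathsf{true}$ of ME-existence, so we consider only the former. We reduce from a problem about finite groups.

### 4.1 Finite Actions of Presented Groups

An *instance* consists of a finite alphabet $S$, a finite set $R\subseteq S^+$ and a letter $s_0\in S$. A *solution* consists of a number $N\ge1$ and, for each $s\in S$, a map $k\mapsto k\cdot s$ on $\{0,\dots,N-1\}$. Extended to words, these maps must satisfy
$$k\cdot r=k\quad\text{for all }k\text{ and all }r\in R,\qquad\text{and}\qquad 0\cdot s_0\ne0 .$$

We use Slobodskoi's theorem [20] in the form given by Bridson and Wilton [6, Theorem 2.1]: *there is a finitely presented group for which it is undecidable whether a given word has a non-trivial image in some finite quotient.*

**Proposition 4.** *It is undecidable whether an instance has a solution.*

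*Proof.* Given a word $w$ in that group, add a generator $s_0$ and the relator $s_0^{-1}w$. Let $S$ consist of the generators and their formal inverses. Let $R$ consist of the non-empty relators and the words $ss^{-1}$ for $s\in S$.

In a solution, the letters act as permutations that satisfy the relators. This gives a finite quotient in which $w$ is non-trivial. Conversely, such a quotient gives a solution by acting on itself by right multiplication. ∎

### 4.2 The Game

Fix an instance, and a number $\ell\ge1$ with $\ell>|r|$ for all $r\in R$. There are two agents, with common action set $S\cup\{a,h,z,?,!\}$.

For an action $b$, write $\mathbf b=(b,b)$. For a sequence $w$ of actions, write $[w]$ for the sequence of decisions in which agent 1 always plays $a$ and agent 2 plays $w$. A dot stands for an arbitrary action.

An *agreement* is a word $\mathbf a^N\mathbf h^\ell\mathbf z$ with $N\ge1$. Let $w$ be a proper prefix of an agreement, possibly empty. An action $b$ is *legal after $w$* if $w\mathbf b$ is a prefix of an agreement. A word $w\,(!,b)$ is an *objection*. It is *justified* if $b$ is not legal after $w$, and *unjustified* otherwise.

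Agent 1 *wins* a play if the play begins with an agreement, begins with a justified objection, or equals $\mathbf a^\omega$.

Agent 2 *wins* a play if the play begins with an agreement, begins with an unjustified objection, or meets one of the following conditions.

- **Escape.** It begins with $[a^ks]\,(b,\cdot)$, where $k\ge0$, $s\in S$ and $b\ne a$.
- **Detour.** It begins with $[a^k\,r\,a^m]\,\mathbf h^{\ell-|r|}\,(\cdot,z)$, where $k\ge0$, $m\ge1$ and $r\in R$.
- **Loop.** It equals $[w]$ for some $w\ne a^\omega$ with $w\in\{a,ra\}^\omega$, where $r\in R$.
- **Query.** It begins with $[?]\,(b,\cdot)$ for some $b\ne h$, or with $[s_0\,?]\,(b,\cdot)$ for some $b\ne z$.

Each agent prefers winning to losing, and then prefers a smaller machine.

**Proposition 5.** *These preferences can be effectively realised under either restriction of Theorem 2.*

*Proof.* For restriction 1, let the arena and its labels record the last decision. Each condition on a prefix is a finite union of patterns $\mathbf a^*w$ or $\mathbf a^*w\,\mathbf a^*w'$, with $w,w'$ fixed finite words. Such patterns can be written with $\mathsf U$ and $\mathsf X$. The play $\mathbf a^\omega$ is defined with $\mathsf G$.

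For Loop, let $\psi_r$ say that agent 2's actions from the current round begin with $a$ or with $ra$. The word $r$ does not contain $a$. So agent 2's actions lie in $\{a,ra\}^\omega$ exactly when $\psi_r$ holds initially and after each of its $a$'s. This is an LTL property, and so are the other requirements of Loop.

For restriction 2, note that each winning set is a Boolean combination of conditions of the form "some prefix lies in a given regular language". Take a deterministic automaton for each such condition, with absorbing accepting states, and let the arena be their product. Give agent $j$ weight $1$ in the states whose accepting components satisfy its Boolean combination, and weight $0$ elsewhere. Along any play the set of accepting components eventually stops changing. So the mean payoff is $1$ for a win and $0$ for a loss. ∎

### 4.3 From Solutions to Equilibria

We use one consequence of Lemma 1 several times:

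> (†) Suppose that an agent first plays $z$ in its $m$-th round, and that all earlier rounds are silent for some map $f$. Then its machine is in $m$ distinct states during these $m$ rounds.

Indeed, a repeated state would produce an earlier $z$.

**Proposition 6.** *If the instance has a solution, then the game has a machine equilibrium.*

*Proof.* Take a solution on $\{0,\dots,N-1\}$. The machine $M_1$ has states $p_0,\dots,p_{N+\ell}$ and starts in $p_0$. State $p_k$ outputs $a$ for $k<N$, outputs $h$ for $N\le k<N+\ell$, and outputs $z$ for $k=N+\ell$. Its transitions are as follows:

- if $k<N+\ell$ and agent 2 matches the output, then $p_k$ moves to $p_{k+1}$;
- if $k<N$ and agent 2 plays $s\in S$, then $p_k$ moves to $p_{k\cdot s}$;
- if agent 2 plays $?$, then $p_0$ moves to $p_N$;
- all other transitions lead to $p_{N+\ell}$.

The machine $M_2$ plays $a^Nh^\ell z^\omega$ blindly. Both machines have $N+\ell+1$ states, and both agents win. We must show that neither agent can win with fewer states.

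Against $M_2$, no objection is justified and the play $\mathbf a^\omega$ is impossible. So agent 1 wins only through the agreement $\mathbf a^N\mathbf h^\ell\mathbf z$. By (†), this takes $N+\ell+1$ states.

Now consider agent 2 against $M_1$.

- There is no objection, because $M_1$ never plays $!$.
- Escape is impossible, because letters of $S$ keep $M_1$ among its $a$-states.
- Loop is impossible, because each block $a$ or $ra$ advances $M_1$ by exactly one state.
- Query is impossible, because $0\cdot s_0\ne0$, so $M_1$ answers $h$ after $[?]$ and $z$ after $[s_0\,?]$.

The only available agreement takes $N+\ell+1$ states, by (†).

In a Detour, $M_1$ first plays $h$ just after $[a^kra^m]$, which forces $k+m=N$. So agent 2 first plays $z$ in its round number
$$N+|r|+(\ell-|r|)+1=N+\ell+1 .$$
All earlier rounds are silent for the map with $f(h)=\mathbf h$ and $f(b)=(a,b)$ for $b\ne h$. By (†), a Detour also takes $N+\ell+1$ states. ∎

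### 4.4 From Equilibria to Solutions

**Proposition 7.** *If the game has a machine equilibrium $(M_1,M_2)$, then the instance has a solution.*

*Proof.* We first show that the equilibrium play begins with an agreement.

Agent 1 has a winning reply to every machine $M_2$. Consider the play in which agent 1 matches the action of $M_2$ in every round. If this play begins with an agreement or equals $\mathbf a^\omega$, then agent 1 wins. Otherwise $M_2$ plays a first illegal action, and agent 1 wins by playing $!$ in that round. In each case a blind machine suffices. So agent 1 wins in equilibrium.

Suppose that it wins by a justified objection $w\,(!,b)$. Then agent 2 loses. Indeed, in Escape, Detour, Loop and Query, the play first leaves the prefixes of agreements in a round in which agent 1 plays $a$. But agent 2 could win by following $w$ and then playing a legal action. This is a contradiction.

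Suppose that the play is $\mathbf a^\omega$. Then agent 2 loses. Moreover $M_1$ has one state, since the constant machine produces the same play. So agent 2 could win by Query, which is again a contradiction.

Hence the play begins with some agreement $\mathbf a^N\mathbf h^\ell\mathbf z$. Put $m_*=N+\ell+1$. By (†), each machine passes through $m_*$ distinct states during the agreement. Each agent could also win with a blind machine of size $m_*$. Therefore
$$|M_1|=|M_2|=m_*,$$
and agent 2 has no winning reply to $M_1$ with fewer than $m_*$ states.

In particular, the only states of $M_1$ with output $a$ are the states $p_0,\dots,p_{N-1}$ visited in the first $N$ rounds. We read a solution off these states.

*The letters act on $\{0,\dots,N-1\}$.* Suppose that the decision $(a,s)$ took $p_k$ to a state whose output is not $a$. Then agent 2 would win by Escape, playing $a^ks^\omega$ with $k+1<m_*$ states. So $(a,s)$ takes $p_k$ to one of $p_0,\dots,p_{N-1}$, and we call its index $k\cdot s$.

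*The words of $R$ act as the identity.* Let $r\in R$ and $k'=k\cdot r$.

If $k'>k$, then agent 2 wins by Detour, playing
$$a^k\,r\,a^{N-k'}\,h^{\ell-|r|}\,z^\omega .$$
To see this, note that $M_1$ is in $p_{k'}$ after $[a^kr]$, and then follows its equilibrium transitions until agent 2 plays $z$. A blind machine for this word has $m_*-(k'-k)<m_*$ states.

If $k'<k$, then agent 2 wins by Loop, playing
$$a^k\,(r\,a^{k-k'})^\omega=a^{k'}\,(a^{k-k'}r)^\omega .$$
A blind machine for this word has $k+|r|<m_*$ states.

Both cases are impossible, so $k\cdot r=k$.

*The letter $s_0$ moves $0$.* If $0\cdot s_0=0$, then $M_1$ gives the same answer after $[?]$ and after $[s_0\,?]$. This answer cannot be both $h$ and $z$. So agent 2 would win by Query with at most $2<m_*$ states. ∎

*Proof of Theorem 2.* Propositions 4–7 prove the case $n=2$. For larger $n$, add agents with constant payoffs whose actions are ignored by the arena. In any equilibrium they use one-state machines, and so convey no information. The enlarged game therefore has an equilibrium exactly when the original game does. ∎

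**Corollary 3.** *No computable function of the game bounds the size of a smallest machine equilibrium, even among two-agent games that have one.*

*Proof.* In the games of Section 4.2 we can decide whether a given profile is an equilibrium. Whether a losing agent has a winning reply is a non-emptiness question for an $\omega$-regular language, and a non-empty such language has an ultimately periodic member. There are also only finitely many smaller machines to try. A computable bound would therefore decide ME-emptiness for these games. ∎

## 5 Related Work

The closest earlier work is that of Rubinstein [19] and Abreu and Rubinstein [1]. The solution concept is taken from [1]. The idea of exercising punishment states in an opening phase also comes from these papers, as does the counting argument behind Lemma 1. Their results concern two agents. Osborne and Rubinstein [17, Chapter 9] observe that with three agents, equilibrium machines need not have equal sizes. What Section 3 adds is a way to exercise arbitrary routines safely, using a third agent to repair the false beliefs that this makes possible.

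Several variations of the model have been studied. Banks and Sundaram [2] also charge for transitions, which leaves only equilibria of the stage game. Theorem 1 therefore depends on counting states. Kalai and Neme [14] avoid the two-agent collapse by imposing a degree of subgame perfection. Binmore and Samuelson [4] study evolutionary stability, and Chatterjee and Sabourian [7] study complexity costs in multi-person bargaining.

Neyman [15, 16] bounds machine size instead of charging for it. Filling a machine's memory with an opening phase, and using one state for several purposes, are familiar techniques in that setting. Halpern and Pass [13] give a general framework for games with costly computation. The complexity of finding best-response automata is studied in [3, 9, 18]. The non-degeneracy condition of Corollary 1 is implied by the full-dimensionality condition known from Fudenberg and Maskin [8].

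In rational verification, pure equilibria with free machines are decidable for LTL goals [10] and for mean payoffs [21]. Finite-state strict $\epsilon$ equilibria for the lexicographic combination are treated in [11]. Undecidability is known in the presence of other features, such as randomised strategies [21], imperfect information [12] or energy objectives [5]. Theorem 2 uses none of these. Its winning conditions are $\omega$-regular, and the only unbounded quantity is the number of states that an agent chooses to use. The one external result in its proof is Slobodskoi's theorem [20, 6].

## 6 Conclusion

We added machine size as a last criterion to lexicographic LTL and mean-payoff preferences. In repeated games with at least three agents, each with at least two actions, this leaves the closure of the equilibrium payoff set unchanged under the non-degeneracy conditions of Corollary 1. On general arenas it makes the existence of equilibria undecidable, already for two agents.

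Some cases remain open. Theorem 1 does not cover payoffs that give an agent exactly its minmax value. Nor does it cover games in which some group of agents plays a weighted constant-sum game, since no common sanction of our kind exists there. Theorem 2 counts the states of machines that read decisions, as in [11]. We have not treated the measure in which a strategy may consult the arena state at no cost. Finally, it would be useful to identify classes of arenas on which machine equilibria can be decided.
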